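# Saturation of Besov and kernel regularization in noisy classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study hinge loss minimization with a norm penalty in dimension $d\ge2$, under Massart's noise condition and with a bounded design density. We prove worst-case lower bounds on the excess misclassification risk. They hold already for half-spaces, which can be learned at rate $\log n/n$. For a Besov norm $\mathcal B_{spq}$ with $p<d<s$, the best rate obtainable with a small deterministic smoothing parameter is exactly $n^{-sp/((d+1)sp-d)}$, however smooth the Lipschitz boundary is. For $p<d$ and $s>d/p$, even an oracle choice of a small parameter cannot beat $n^{-1/d}$. For support vector machines with offset and a kernel bounded by one, we show that the exponent $1/d$ cannot be exceeded in two situations. In the first, the spectral density is radially non-increasing and the parameter is at least a negative power of $n$. In the second, the kernel is arbitrary, the parameter is at least $C/n$, and the margin constant is small.

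## 1. Introduction

### 1.1. Classification framework

Let $\mathcal X=[0,1)^d$ with $d\ge2$, and write $x=(x',x_d)$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair with law $P$ on $\mathcal X\times\{-1,1\}$. Put $\eta(x)=\mathbb P(Y=1|X=x)$ and let $f^*$ be the Bayes rule. The excess risk of a real function $f$ is
$$R(f,f^*)=\int|2\eta-1|\,\mathbb 1_{\{\operatorname{sign}f\ne f^*\}}\,dP_X .$$

Fix $\eta_0\in(0,1/2)$. We work in the boundary fragment model of [12, 19]. The marginal $P_X$ has a density $\rho$ and, almost surely,
$$\rho(X)\le8,\qquad|\eta(X)-\tfrac12|\ge\eta_0,\qquad f^*(X)=1\iff X_d<g(X'),\tag{1}$$
for some $g:[0,1]^{d-1}\to[0,1]$. We write $\mathcal P_{\rm aff}$ for the laws with $g$ affine. For $\beta\ge1$, we write $\mathcal P_\beta$ when $g$ lies in a fixed Hölder ball of order $\beta$, large enough that $\mathcal P_{\rm aff}\subset\mathcal P_\beta$. Order one means Lipschitz.

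Minimizing the number of training errors gives the rate $\log n/n$ on $\mathcal P_{\rm aff}$ [13]. Minimizing it over a net gives the minimax rate $n^{-\beta/(\beta+d-1)}$ on $\mathcal P_\beta$. We ask whether the usual convex substitutes can do as well. They are built on the total hinge loss
$$H(f)=\sum_{i=1}^n(1-Y_if(X_i))_+ .$$

### 1.2. SVM regularization

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $H_K$. The support vector machine (SVM) returns $\hat F_\alpha=\hat f+\hat b$, where $(\hat f,\hat b)$ solves
$$\min_{f\in H_K,\ b\in\mathbb R}\ \frac1nH(f+b)+\alpha\|f\|_K^2 .\tag{2}$$

Many upper bounds are known, with or without the offset $b$ [4, 16, 17]. Under (1) with a Lipschitz boundary, the analysis of Gaussian kernels in [16, Chapter 8] gives any exponent below $1/(d+1)$. These bounds pass through the hinge risk. The misclassification risk can decrease much faster than the hinge risk [6], so a slow bound of this kind does not show that the classifier is slow.

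The earlier negative results are of three types.

- Convex surrogates fail under Massart noise for linear classifiers [1, 8]. This does not apply to a universal kernel.
- Kernel regression is suboptimal in squared error for piecewise smooth functions [10]. Kernel interpolation can be inconsistent in squared error [5, 14].
- Closest to our work, Daniely, Linial and Shalev-Shwartz [7] bound from below the approximation ratio of kernel methods for agnostic learning of large margin half-spaces in high dimension.

We borrow from [7] the idea that noisy labels keep a solution bounded, and that a bounded solution cannot jump. To our knowledge, no earlier result shows that the SVM misses the minimax misclassification rate in model (1).

### 1.3. Besov regularization

Loustau [11] proposed to replace $H_K$ by a Besov space with $s>d/p$:
$$\hat f_\alpha\in\arg\min_{f\in\mathcal B_{spq}(\mathbb R^d)}\ \frac1nH(f)+\alpha\|f\|^\kappa .\tag{3}$$
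Here $1\le p<\infty$, $1\le q\le\infty$, $\kappa\ge1$, and $\|\cdot\|$ is any fixed norm equivalent to the usual one. The case $p=q=2$ is the Sobolev SVM without offset. Our statements concern any measurable choice of minimizers.

Section 3.3 of [11] asks whether this procedure is optimal, and how it behaves in the boundary fragment model. We obtain the following answers.

- For $p<d<s$ and small deterministic $\alpha$, the best rate of (3) is the same on $\mathcal P_{\rm aff}$ and on every $\mathcal P_\beta$. We compute it, and it is polynomially slower than the minimax rate on each class (Theorem 1).
- For $p<d$ and $s>d/p$, no data-driven choice of a small $\alpha$ beats $n^{-1/d}$, even when $\rho$ is bounded below (Theorem 2).
- The exponent $1/d$ also limits (2) for radially non-increasing spectral densities when $\alpha\ge n^{-A}$ (Theorem 3). It limits (2) for all kernels when $\alpha\ge C/n$ and $\eta_0$ is small (Theorem 4).

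Section 2 presents the tools and Section 3 the main results. Section 4 discusses their scope. All proofs are in Section 5.

## 2. Besov framework

### 2.1. Besov spaces and local polynomials

Let $B_u$ be the centered Euclidean ball of radius $u$. We use three classical facts, for $s>d/p$.

**(B1)** Every $f\in\mathcal B_{spq}$ is a uniformly convergent sum $\sum_{j\ge0}f_j$, where $f_j$ has Fourier transform supported in $B_{2^j}$ and $\|f_j\|_p\le C2^{-js}\|f\|$. Bounded subsets of $\mathcal B_{spq}$ are uniformly equicontinuous [18].

**(B2)** For integers $0\le j<s<l$, we have $\|f\|\le C\|f\|_{W^j_p}^{(l-s)/(l-j)}\|f\|_{W^l_p}^{(s-j)/(l-j)}$ [3, Chapter 5].

**(B3)** The unit ball has an $\varepsilon$-net, for the supremum norm on $\mathcal X$, of log-cardinality at most $C\varepsilon^{-d/s}$ [9, Section 3.3].

Fix an integer $k$. Let $e(f,Q)$ be the distance, in supremum norm on $Q$, from $f$ to the polynomials of degree at most $k$. For dyadic $r\le1$, define the seminorm
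$$V_r(f)=\Big(\sum_Qe(f,Q)^p\Big)^{1/p},$$
where $Q$ runs over the dyadic cubes of side $r$ in $\mathcal X$. The next two lemmas are forms of the inequalities of Jackson and Marchaud.

**Lemma 1.** *Let $k+1\ge d/p$. If $v\in L^p(\mathbb R^d)$ has Fourier transform supported in $B_u$, then*
$$V_r(v)\le Cu^{d/p}\min\{1,(ru)^{k+1-d/p}\}\|v\|_p .$$
*If $d/p<s<k+1$, then $V_r(f)\le Cr^{s-d/p}\|f\|$.*

**Lemma 2.** *Let $Q_0\supset\dots\supset Q_J$ be dyadic cubes of consecutive generations. Then*
$$\operatorname{osc}_{Q_J}f:=\sup_{Q_J}f-\inf_{Q_J}f\le C\Big(2^{-J}\sup_{Q_0}|f|+\sum_{j=0}^J2^{j-J}e(f,Q_j)\Big).$$

### 2.2. Local effect of the label noise

Put $\sigma=1/2-\eta_0$. Let $H_Q(f)$ be the part of $H(f)$ coming from the points in $Q$. Cut $Q$ into four equal horizontal slices, and let $Q^\circ$ be the third from the bottom.

**Lemma 3.** *There are $L_0\ge3200$ and $C$, depending on $d,k,\eta_0$, with the following property. Suppose that $\rho$ is constant and $\eta=\sigma$ on $Q^\circ$, and that $nP_X(Q^\circ)=L\ge L_0$. Then, with probability at least $199/200$, the cube $Q$ contains a point labelled $+1$ and every bounded $f$ satisfies*
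$$\sup_Q|f|\le C\big(H_Q(f)/L+e(f,Q)\big).$$

We then say that $Q$ is *anchored*. To treat very small $\alpha$, we also need the cost of fitting the noise exactly.

**Lemma 4.** *Let $p<d$, $r\le1$ and $E\subset\mathcal X$. Suppose that $n\rho\le Lr^{-d}$ within distance $2r$ of $E$. With probability at least $0.95$, there is $v$ such that $v(X_i)=\mathbb 1_{\{X_i\in E,\,Y_i=1\}}$ for all $i$ and*
$$\|v\|\le C_L\,r^{d/p-s}\,(nP_X(E))^{1/p}.$$

**Remark 1.** Interpolation by disjoint bumps, as in [14, 5], is too expensive for large $s$, because of close pairs of points. We use bumps of a common width multiplied by Lagrange polynomials. A pair at distance $\delta r$ then costs a factor $\delta^{-p}$, which is integrable for $p<d$.

We now define the distributions behind most of the lower bounds. Write $S(a,b)=\{x\in\mathcal X:a\le x_d<b\}$. Let $t\le1/2$ and $M\ge4$ be powers of two, and set
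$$\epsilon=t/M,\qquad m=t^{1-d},\qquad c_0=1/12800 .$$
Let $L$ and $N$ satisfy
$$L\ge L_0,\qquad0<N\le Lm\le c_0n\epsilon,\qquad n\epsilon^d\ge L_0 .\tag{4}$$
The *layered distribution* with these parameters has a uniform marginal on each of three zones.

- The zone $T$ is either $S(0,\epsilon/2)$ or $S(0,\epsilon/4)$. It has mass $N/n$ and label $+1$.
- The zone $U=S(t/4,t)$ has mass $3Lm/n$, so that $n\rho=4Lt^{-d}$ there. We set $\eta=\sigma$ on $U^\circ=S(t/2,3t/4)$ and $\eta=0$ on the rest of $U$.
- The zone $W=S(\epsilon/2,1)\setminus U$ has the remaining mass and label $-1$.

We have $\rho\le2$ everywhere and $\rho\ge1/2$ on $W$. This law belongs to $\mathcal P_{\rm aff}$, with $g\equiv\epsilon/2$.

**Proposition 1.** *Let $1\le p\le d$. There is $C_1=C_1(d,k,\eta_0)\ge1/c_0$ with the following property. Let $\Lambda\ge1$, and let $P$ be layered with $M\ge C_1\Lambda^2$. With probability at least $0.85$, we have $H(-1)\le80Lm$, and every $f$ satisfying*
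$$H(f)\le H(-1),\qquad V_r(f)\le\Lambda m^{1/p}\quad\text{for all dyadic }r\le t\tag{5}$$
*has $R(f,f^*)\ge N/(2n)$.*

The noise in $U$ keeps $f$ bounded, so $f$ varies little at scale $\epsilon$. The many negative points just above $T$ then force $f$ to be negative on most of $T$.

## 3. Statistical performances

### 3.1. Rates of convergence of Besov regularization

In this subsection, constants depend on $d,\eta_0,\kappa$ and the norm, and in (ii) on the Hölder ball. Put
$$\psi_n=n^{-\frac{sp}{(d+1)sp-d}} .$$

**Theorem 1 (Exact rate).** *Let $1\le p<d$ and $s>d/p$.*

*(i) There are $c,\alpha_0>0$ such that, for $n$ large and every $\alpha\in(0,\alpha_0]$,*
$$\sup_{P\in\mathcal P_{\rm aff}}\mathbb ER(\hat f_\alpha,f^*)\ge c\,\psi_n .$$

*(ii) If $s>d$ and $\alpha_n=\psi_n^{1+\kappa(s-1/p)}$, then for every $\beta\ge1$,*
$$\sup_{P\in\mathcal P_\beta}\mathbb ER(\hat f_{\alpha_n},f^*)\le C\psi_n .$$

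**Remark 2.** For $p=1$, the two bounds match for every admissible $s$. The exponent lies strictly between $1/(d+1)$ and $1/d$, and it depends on the space only through $sp$. It exceeds $1/(sp)$. The exponents in [11, Corollary 1] are below $1/(sp)$ when $f^*$ jumps across a hyperplane. Further upper bounds for Besov penalties are given in [15].

**Theorem 2 (Oracle tuning).** *Let $1\le p<d$ and $s>d/p$. There are $c,\alpha_0>0$ such that, for $n$ large, some $P\in\mathcal P_{\rm aff}$ with $c\le\rho\le2$ on all of $\mathcal X$ has the following property. With probability at least $1/2$,*
$$R(\hat f_\alpha,f^*)\ge c\,n^{-1/d}\qquad\text{simultaneously for all }\alpha\in(0,\alpha_0].$$

**Remark 3.** This covers cross-validation and any other rule for selecting $\alpha\in(0,\alpha_0]$. The parameter may be arbitrarily small, so the interpolation regime is included.

### 3.2. Rates of convergence of the SVM

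In the next two theorems, the constants and the threshold on $n$ do not depend on the kernel. The kernel may therefore change with $n$.

**Theorem 3 (Radial kernels).** *Let $A,\delta>0$, and let $n$ be large in terms of $d,\eta_0,A,\delta$. Let $K(x,y)=\int e^{i\omega\cdot(x-y)}\mu(\omega)\,d\omega$, where $\mu\ge0$ is a non-increasing function of $|\omega|$ and $\int\mu\le1$. There is $P\in\mathcal P_{\rm aff}$ such that, with probability at least $1/2$,*
$$R(\hat F_\alpha,f^*)\ge n^{-1/d-\delta}\qquad\text{simultaneously for all }\alpha\ge n^{-A}.$$

This includes the Gaussian, Laplace and Matérn kernels with any bandwidth, and all their mixtures.

**Theorem 4 (Arbitrary kernels).** *There are $c,C_0,\eta_*>0$, depending only on $d$, with the following property. Let $\eta_0\le\eta_*$ and $C_0/n\le a\le1$. For every kernel $K$ as in Section 1.2, there is $P\in\mathcal P_{\rm aff}$ such that, with probability at least $1/2$,*
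$$R(\hat F_\alpha,f^*)\ge c\,a^{1/d}\qquad\text{simultaneously for all }\alpha\ge a .$$

### 3.3. Fast rates and optimality

For $\beta>1$ we have $\beta/(\beta+d-1)>1/d$. Under their respective assumptions, Theorems 2 to 4 therefore show that (2) and (3) miss the minimax rate on $\mathcal P_\beta$ by a power of $n$. Theorem 1 shows the same for $\beta=1$.

On half-spaces, these procedures need at least $\varepsilon^{-d+o(1)}$ observations to guarantee an excess risk $\varepsilon$, whereas $O(\varepsilon^{-1}\log(1/\varepsilon))$ observations suffice. In Theorems 1 to 3, the probability $\sigma$ of a wrong label can be any fixed number in $(0,1/2)$, however small.

## 4. Conclusion

Replacing a Hilbert norm by a Besov norm does not allow hinge loss minimization to exploit a smooth boundary. In the ranges treated here, neither kind of penalty locates a noisy hyperplane more precisely than the spacing $n^{-1/d}$ of the sample, up to a factor $n^{-\delta}$ in Theorem 3.

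The results have the following limits.

- The lower bounds are worst-case statements. The hard distributions depend on $n$ and have few positive labels. They do not satisfy the extra condition $\min(\eta,1-\eta)\ge\eta_1$ of [11], which is not part of model (1).
- Theorems 1 and 2 cover the range $1\le p\le2$ of [11] for $d\ge2$, except for $p=d=2$. We do not know whether $\psi_n$ is attained when $s\le d$.
- The proofs of Theorems 3 and 4 use the offset, and the kernel must not depend on the data. We make no claim for arbitrary kernels with $\alpha<C_0/n$.

## 5. Proofs

Constants $c,C$ may change from line to line. For Besov spaces we take $k=\lfloor s\rfloor$.

### 5.1. Proofs of the lemmas

*Proof of Lemma 1.* For a cube of side $r$, the Sobolev embedding gives
$$\sup_Q|v|^p\le Cr^{-d}\sum_{|a|\le d}r^{p|a|}\int_Q|\partial^av|^p .$$
If $ru\le1$, Bernstein's inequality then yields $\sum_Q\sup_Q|v|^p\le Cr^{-d}\|v\|_p^p$. Apply this to the derivatives of order $k+1$. By Taylor's formula, $V_r(v)\le C(ru)^{k+1}r^{-d/p}\|v\|_p$.

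If $ru>1$, subdivide each cube into cubes of side comparable to $1/u$ and use $e(v,Q)\le\sup_Q|v|$. This proves the first claim. The second follows by summing the first over the decomposition (B1). ∎

*Proof of Lemma 2.* Let $\pi_j$ be a best polynomial approximation of $f$ on $Q_j$. Then $\sup_{Q_0}|\pi_0|\le2\sup_{Q_0}|f|$ and $\sup_{Q_j}|\pi_j-\pi_{j-1}|\le2e(f,Q_{j-1})$. Every polynomial $\pi$ of degree at most $k$ satisfies $\operatorname{osc}_{Q_J}\pi\le C2^{j-J}\sup_{Q_j}|\pi|$. It remains to write $f=\pi_0+\sum_{j=1}^J(\pi_j-\pi_{j-1})+(f-\pi_J)$. ∎

*Proof of Lemma 3.* All norms on polynomials of degree at most $k$ are equivalent. We can therefore cut $Q^\circ$ into $\ell=\ell(d,k)$ congruent cells so that, for every such polynomial $\pi$, some cell carries a constant sign of $\pi$ and $|\pi|\ge c\sup_Q|\pi|$.

For $L_0$ large, Chebyshev's inequality shows that, with probability at least $199/200$, every cell contains at least $\sigma L/(2\ell)$ points of each label. Let $\pi$ be a best approximation of $f$ on $Q$. In the corresponding cell, keep only the points whose label is opposite to the sign of $\pi$. They give
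$$H_Q(f)\ge\frac{\sigma L}{2\ell}\big(c\sup_Q|\pi|-e(f,Q)\big),$$
and the claim follows. ∎

*Proof of Lemma 4.* For $X_i\in E$, let $\mathcal N_i=\{j\ne i:|X_j-X_i|<2r\}$, and put
$$\pi_i(x)=\prod_{j\in\mathcal N_i}\Big(1-\frac{(x-X_i)\cdot(X_j-X_i)}{|X_j-X_i|^2}\Big),\qquad Z_i=\prod_{j\in\mathcal N_i}\frac{2r}{|X_j-X_i|}.\tag{6}$$
For any constant $C$ and any $p<d$, independence gives
$$\mathbb E\big[C^{\#\mathcal N_i}Z_i^p\,\big|\,X_i\big]\le\exp\Big(CLr^{-d}\int_{B_{2r}}(2r/|y|)^p\,dy\Big)\le C_L .\tag{7}$$

Let $\chi$ be smooth, supported in $B_1$, with $\chi(0)=1$. The function $v_i=\pi_i\,\chi((\cdot-X_i)/r)$ equals $1$ at $X_i$ and vanishes at all other sample points. Let $v$ be the sum of the $v_i$ with $X_i\in E$ and $Y_i=1$.

By Leibniz's rule, $|\partial^av_i|\le C^{1+\#\mathcal N_i}Z_ir^{-|a|}$ for $|a|\le k+1$. The support of $v_i$ overlaps at most $\#\mathcal N_i$ other supports. Hence
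$$\|\partial^av\|_p^p\le r^{d-p|a|}\sum_{X_i\in E}C^{1+\#\mathcal N_i}Z_i^p .$$
Bound the sum by (7) and Markov's inequality, then apply (B2) with $j=0$ and $l=k+1$. ∎

### 5.2. Proof of Proposition 1

Call a dyadic cube a *bottom cube* if it touches $\{x_d=0\}$. Consider three events.

1. There are at most $40Lm$ positive labels, so that $H(-1)\le80Lm$.
2. At least $9/10$ of the bottom cubes of side $t$ are anchored.
3. At least $9/10$ of the bottom cubes of side $\epsilon$ contain $n\epsilon^d/8$ negative points or more.

Each has probability at least $0.95$, by Markov's inequality. For the first, the expected number of positive labels is at most $2Lm$. For the second, use Lemma 3. For the third, the expected count in a cube is at least $n\epsilon^d/4$, so a cube fails with probability at most $16/L_0\le1/200$. We work on the intersection of these events.

Let $f$ satisfy (5), and write $M=2^J$. Choose a bottom cube $Q_J$ of side $\epsilon$ uniformly at random, and let $\mathbf E$ denote the expectation over this choice. Its ancestor $Q_j$ of side $2^{-j}t$ is uniform among $m2^{j(d-1)}$ cubes. Since $(d-1)/p\ge1/2$,
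$$\mathbf E\,e(f,Q_j)\le\Lambda2^{-j(d-1)/p}\le\Lambda2^{-j/2}.$$
Also $\mathbf E\,H_{Q_0}(f)\le80L$. Lemmas 2 and 3 give
$$\mathbf E\big[\mathbb 1_{\{Q_0\text{ anchored}\}}\operatorname{osc}_{Q_J}f\big]\le C\Lambda M^{-1/2}\le\tfrac1{20}$$
if $C_1$ is large. So $\operatorname{osc}_{Q_J}f<1/2$ for at least $8/10$ of the choices.

Suppose that a cube counted in event 3 has $f>-1/2$ at all its negative points. It then contributes at least $n\epsilon^d/16$ to $H(f)$. The proportion of such cubes is at most $16\cdot80Lm/(n\epsilon)\le1/10$.

Thus, for at least $6/10$ of the choices, $f\le-1/2$ somewhere on $Q_J$ and $\operatorname{osc}_{Q_J}f<1/2$. On these cubes $f<0$. They carry at least $6/10$ of the mass of $T$, where $\eta=1$. ∎

### 5.3. Proofs of Theorem 2 and Theorem 1(i)

Fix a smooth compactly supported $f_0$ equal to $-1$ on $\mathcal X$.

**Lemma 5.** *There is $\alpha_0>0$ such that, for each $\Lambda_0$, there is $M\ge1/c_0$ with the following property. Let $P$ be layered with this $M$, with $t$ small and $n$ large. With probability at least $0.8$, we have $H(-1)\le nt$, and*
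$$\alpha\le\alpha_0,\quad\|\hat f_\alpha\|\le\Lambda_0t^{1/p-s}\quad\Longrightarrow\quad R(\hat f_\alpha,f^*)\ge N/(2n).$$

*Proof.* By Lemma 1, the norm bound gives $V_r(\hat f_\alpha)\le C\Lambda_0m^{1/p}$ for $r\le t$. Choose $M$ accordingly in Proposition 1. On its event, $H(-1)\le80Lm\le nt$. If $\|\hat f_\alpha\|\ge\|f_0\|$, minimality gives $H(\hat f_\alpha)\le H(-1)$, and the proposition applies.

Suppose instead that $\|\hat f_\alpha\|<\|f_0\|$. By equicontinuity, there is a fixed dyadic $r_0$ such that $\hat f_\alpha$ oscillates by at most $1/2$ on cubes of side $r_0$. For $t$ small and $n$ large, with probability at least $0.95$, each dyadic cube of side $r_0$ contains at least $nr_0^d/4$ negative points. If $\hat f_\alpha\ge0$ somewhere on $\mathcal X$, then
$$r_0^d/8\le H(\hat f_\alpha)/n\le t+\alpha_0\|f_0\|^\kappa .$$
This is false for small $t$ and $\alpha_0$. Hence $\hat f_\alpha<0$ on $\mathcal X$, and its excess risk is $N/n$. ∎

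#### 5.3.1. Proof of Theorem 2

Take $\epsilon$ dyadic with $L_0\le n\epsilon^d<2^dL_0$. For a constant $M\ge1/c_0$ to be chosen, put
$$t=M\epsilon,\qquad L=L_0,\qquad N=mM^{-sp},\qquad T=S(0,\epsilon/2).$$
Condition (4) holds, and $\rho$ is bounded below on $\mathcal X$ by a constant depending on $M$.

Apply Lemma 4 to $U^\circ$ with $r=t/8$, and to $T$ with $r=\epsilon$. With probability at least $0.9$, we obtain $v$ and $v'$ such that $f_1=f_0+2v+2v'$ satisfies $H(f_1)=0$ and
$$\|f_1\|\le\|f_0\|+Ct^{d/p-s}m^{1/p}+C\epsilon^{d/p-s}N^{1/p}\le\Lambda_0t^{1/p-s}.$$
The constant $\Lambda_0$ does not depend on $M$, so we may take the $M$ given by Lemma 5.

Since $H(f_1)=0$, we have $\|\hat f_\alpha\|\le\|f_1\|$ for every $\alpha>0$. Lemma 5 concludes, because $N/n\ge cn^{-1/d}$. ∎

#### 5.3.2. Proof of Theorem 1(i)

The rate $\psi_n$ satisfies
$$(n\psi_n)^{s/d}=\psi_n^{1/p-s},\qquad n\psi_n^d\to\infty .\tag{8}$$
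Take $r$ dyadic with $r^{-d}\asymp n\psi_n$.

Define $P_0\in\mathcal P_{\rm aff}$, with $g\equiv0$, as follows. Set $n\rho=4L_0r^{-d}$ on $S(0,1/2)$, and spread the remaining mass uniformly on $S(1/2,1)$. Set $\eta=\sigma$ on $E=S(0,1/4)$ and $\eta=0$ elsewhere. The set $E$ consists of $m_0=r^{-d}/4$ cubes of side $r$.

By Lemmas 3 and 4, two things hold together with probability at least $0.9$ under $P_0$. First, $9/10$ of these cubes are anchored. Second, some $f_1$ has $H(f_1)=0$ and $\|f_1\|\le\varrho:=C_2r^{-s}$, for a constant $C_2\ge\|f_0\|$.

*Case 1: $n\alpha\varrho^\kappa\le m_0/20$.* We use $P_0$. On the event above, comparison with $f_1$ gives $\|\hat f_\alpha\|\le\varrho$ and $H(\hat f_\alpha)\le m_0/20$.

So at least $0.8m_0$ cubes $Q$ are anchored and have $H_Q(\hat f_\alpha)\le1/2$. Each contains a positive point $x_Q$ with $\hat f_\alpha(x_Q)\ge1/2$. Let $Q_j$ be the dyadic cube of side $2^{-j}r$ containing $x_Q$. Summing over these $Q$, Lemma 1 gives
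$$\frac1{m_0}\sum_Qe(\hat f_\alpha,Q_j)\le m_0^{-1/p}V_{2^{-j}r}(\hat f_\alpha)\le C2^{-j(s-d/p)} .$$
By Lemmas 2 and 3,
$$\frac1{m_0}\sum_Q\operatorname{osc}_{Q_J}\hat f_\alpha\le C\sum_{j=0}^J2^{j-J}2^{-j(s-d/p)}\le\frac1{20}$$
for a large constant $J$. Thus $\hat f_\alpha>0$ on at least $0.7m_0$ cubes of side $2^{-J}r$, on which $f^*=-1$. The excess risk is at least $cm_0/n\ge c\psi_n$.

*Case 2: $n\alpha\varrho^\kappa>m_0/20$.* Then $\alpha\varrho^\kappa\ge c\psi_n$. We use a layered distribution with $t\asymp\psi_n$ and $N=Lm=c_0n\epsilon$. For any constant $M$, condition (4) holds for large $n$, by (8).

When $H(-1)\le nt$, comparison with $f_0$ gives
$$\alpha\|\hat f_\alpha\|^\kappa\le t+\alpha\|f_0\|^\kappa\le C\alpha\varrho^\kappa .$$
By (8), $\|\hat f_\alpha\|\le\Lambda_0t^{1/p-s}$ with $\Lambda_0$ independent of $M$. Take $M$ from Lemma 5. With probability at least $0.8$, the excess risk is at least $c_0t/(2M)\ge c\psi_n$. ∎

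### 5.4. Proof of Theorem 1(ii)

We first show that there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, for all $f$,
$$H(f)-H(f^*)\ge c\,nR(f,f^*)-C(1+\|f\|)^{d/s}-C\Xi .\tag{9}$$

Put $\xi_i=Y_if^*(X_i)$, so that $\mathbb E[\xi_i|X_i]\ge2\eta_0$. Let $u=1-f^*f$ and $\bar u=\min(u_+,2)$. Checking the two values of $\xi_i$ gives
$$H(f)-H(f^*)\ge\sum_i\xi_i\bar u(X_i).$$

Let $\vartheta=(1+\eta_0)^{-1/2}$ and $a_j=2\vartheta^j$. For integers $j,l\ge1$, use (B3) to fix a $(1-\vartheta)a_j$-net $\mathcal M_{j,l}$ of the ball of radius $l$. Given $f$, let $l=\lfloor\|f\|\rfloor+1$, and let $f_j\in\mathcal M_{j,l}$ approximate $f$. The sets $E_j=\{1-f^*f_j>a_j\}$ satisfy
$$\{u>a_{j-1}\}\subset E_j\subset\{u>a_{j+1}\}.$$
Therefore $\tilde u=\sum_{j\ge1}(1-\vartheta)a_j\mathbb 1_{E_j}$ satisfies $\vartheta^2\bar u\le\tilde u\le\bar u/\vartheta$. It follows that $|\bar u-\tilde u|\le\eta_0\tilde u$, and so $\xi_i\bar u(X_i)\ge(\xi_i-\eta_0)\tilde u(X_i)$.

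For a fixed set $E$ and $\lambda=\eta_0/8$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E\exp\big(-\lambda(\xi_i-\eta_0)\mathbb 1_E(X_i)\big)\le\exp\big(-\lambda\eta_0P_X(E)/2\big).$$
Apply Chernoff's bound, and take a union bound with weights $e^{-j}l^{-2}/\#\mathcal M_{j,l}$. We obtain $\Xi$ with $\mathbb P(\Xi>y)\le Ce^{-y}$ such that, for all $j$, $l$ and all net elements,
$$\sum_i(\xi_i-\eta_0)\mathbb 1_{E_j}(X_i)\ge\frac{n\eta_0}2P_X(E_j)-C(l/a_j)^{d/s}-C\Xi .$$
Multiply by $(1-\vartheta)a_j$ and sum over $j$. The series $\sum_ja_j^{1-d/s}$ converges because $s>d$. Since $\tilde u\ge\vartheta^2$ wherever $f$ misclassifies, (9) follows.

Next, extend $g$ to a Lipschitz function on $\mathbb R^{d-1}$. Mollify the corresponding $f^*$ at scale $\psi_n$, multiply by $-f_0$, and call the result $f_2$. On $\mathcal X$, we have $|f_2|\le1$, and $f_2=f^*$ outside a set of measure $C\psi_n$. So $\mathbb E[H(f_2)-H(f^*)]\le Cn\psi_n$. Moreover $\|f_2\|_{W^j_p}\le C\psi_n^{1/p-j}$ for $1\le j\le k+1$, so (B2) gives $\|f_2\|\le C\psi_n^{1/p-s}$.

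Put $y=\|\hat f_{\alpha_n}\|\,\psi_n^{s-1/p}$. Comparing $\hat f_{\alpha_n}$ with $f_2$, and using (8) and (9), we get
$$cR(\hat f_{\alpha_n},f^*)\le\frac{H(f_2)-H(f^*)+C\Xi}n+\psi_n\big(C+Cy^{d/s}-y^\kappa\big).$$
The last bracket is bounded above because $d/s<\kappa$. Taking expectations ends the proof. ∎

### 5.5. Proof of Theorem 3

Here $p=2$. It suffices to prove the bound $cn^{-1/d-2(d+1)\delta}$ for every $\delta<1/(2d)$.

#### 5.5.1. Decomposition of the norm

Since $\mu$ is radially non-increasing, $\mu=\int|B_u|^{-1}\mathbb 1_{B_u}\,\nu(du)$ almost everywhere, for a measure $\nu$ on $(0,\infty)$ of mass at most one. If $f(x)=\int e^{i\omega\cdot x}F(\omega)\,d\omega$, then $\|f\|_K^2=\int|F|^2/\mu$. Consequently
$$\|f\|_K^2=c_d\min\int u^d\|f_u\|_2^2\,\nu(du).\tag{10}$$
The minimum is over decompositions $f=\int f_u\,\nu(du)$ in which $f_u$ has Fourier transform supported in $B_u$. Indeed, Cauchy–Schwarz gives $|F|^2\le\mu\int|B_u||F_u|^2\,\nu(du)$, with equality for $F_u=F\mathbb 1_{B_u}/(|B_u|\mu)$.

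#### 5.5.2. Choice of the scale

Put $J=\lceil3A/\delta\rceil$ and $\iota=\delta/(3J)$. Fix $k\ge d/2+A/(2\iota)$, which determines $L_0$. Choose powers of two $\epsilon,D,t_0$ with
$$L_0\le n\epsilon^d<2^dL_0,\qquad n^\iota\le D<2n^\iota,\qquad n^\delta\le t_0/\epsilon<2n^\delta .$$

Let $\gamma(u)=\nu((u,\infty))+n^{-A}$ and $t_j=t_0D^{3j}$. The product of the ratios $\gamma(1/(Dt_j))/\gamma(D^2/t_j)$ over $0\le j<J$ telescopes, and is at most $2n^A$. So for some $t=t_j$, the frequencies $u_-=1/(Dt)$ and $u_+=D^2/t$ satisfy
$$\gamma(u_-)\le2n^{\delta/3}\gamma(u_+).\tag{11}$$

We use the layered distribution with this $t$ and
$$M=t/\epsilon\in[n^\delta,Cn^{2\delta}],\qquad L=L_0,\qquad N=m/M^2,\qquad T=S(0,\epsilon/4).$$
Condition (4) holds for large $n$.

For $r\le t$ and $u\le u_-$, we have $(ru)^{k+1-d/2}\le n^{-A/2}$. Lemma 1, (10) and Cauchy–Schwarz therefore give
$$V_r(f)\le C\gamma(u_-)^{1/2}\|f\|_K\qquad(r\le t).\tag{12}$$

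#### 5.5.3. A separating function

Let $r=t/D$, and let $I$ index the positive labels. For $i\in I$ with $X_i\in U^\circ$, define $\pi_i$ and $Z_i$ by (6). For $X_i\in T$, put
$$\pi_i(x)=\frac{\epsilon/2-x_d}{\epsilon/2-X_{i,d}},\qquad Z_i=4M .$$
In both cases $\pi_i(X_i)=1$ and $|\pi_i(x)|\le Z_i(1+|x-X_i|/r)^{\deg\pi_i}$.

With probability at least $0.9$,
$$\sum_{i\in I}Z_i^2\le Cmn^\iota .\tag{13}$$
Indeed, the sum over $T$ has expectation $16m$. For $U^\circ$, apply (7) with the exponent $2/(1+\iota)<d$, and use $\sum Z_i^2\le(\sum Z_i^{2/(1+\iota)})^{1+\iota}$.

A point of $U^\circ$ has on average at most $C/D$ other sample points within distance $2r$. The same holds for a point of $T$ and its neighbours in $T$. Fix an integer $k_0>1/\iota$. All these counts are at most $k_0$, except with probability $n(C/D)^{k_0}=o(1)$. We work on these events.

Let $\chi\ge0$ be a Schwartz function with $\chi(0)=1$ and Fourier transform supported in $B_1$. For $u>u_+=D/r$, put
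$$v_{i,u}=\pi_i\,\chi(u(\cdot-X_i)),\qquad v_u=\sum_{i\in I}v_{i,u}.$$
The Fourier transform of $v_u$ is supported in $B_u$. For every $\ell$,
$$|v_{i,u}(x)|\le C_\ell Z_i(1+u|x-X_i|)^{-d-\ell}.$$
For large $n$ we have $Z_i\le n$. With $\ell>3/\iota$, the right side is then at most $n^{-2}(1+u|x-X_i|)^{-d}$ whenever $|x-X_i|\ge r$. Each $x$ is within distance $r$ of at most $k_0+1$ centers. Hence (13) gives
$$u^d\|v_u\|_2^2\le Cmn^\iota .\tag{14}$$

Now evaluate $v_u$ at a sample point $X_j$.

- The centers at distance at least $r$ contribute at most $1/n$ in absolute value.
- The closer centers in $U^\circ$, other than $X_j$, contribute zero.
- The closer centers in $T$ contribute non-negative terms if $Y_j=1$, since then $X_j\in T$. They contribute non-positive terms if $Y_j=-1$, since then $X_{j,d}\ge\epsilon/2$.

Thus $v_u\ge1-1/n$ at positive points and $v_u\le1/n$ at negative points. If $\nu((u_+,\infty))>0$, let $v$ be the average of $v_u$ under $\nu$ conditioned on $u>u_+$. Then $H(4v-2)=0$, and (10) and (14) give $\|v\|_K^2\le Cmn^\iota/\nu((u_+,\infty))$.

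#### 5.5.4. End of the proof

Let $\alpha\ge n^{-A}$. Comparison with the constant $-1$ gives $H(\hat F_\alpha)\le H(-1)$. On the event of Proposition 1, it also gives $\|\hat f\|_K^2\le Cmn^A$. Comparison with $4v-2$, when $v$ is defined, gives $\|\hat f\|_K\le4\|v\|_K$. Together these yield
$$\|\hat f\|_K^2\le Cmn^\iota/\gamma(u_+).$$

By (11) and (12), $\hat F_\alpha$ satisfies (5) with $\Lambda^2=Cn^{2\delta/3}$. For large $n$ we have $M\ge C_1\Lambda^2$. So, with probability at least $0.75-o(1)$,
$$R(\hat F_\alpha,f^*)\ge\frac N{2n}\ge c\,\epsilon M^{-d-1}\ge c\,n^{-1/d-2(d+1)\delta}.\qquad∎$$

### 5.6. Proof of Theorem 4

An arbitrary kernel has no smoothness. In its place we average over hyperplanes, in the manner of Fourier arguments in discrepancy theory [2].

Constants here depend only on $d$. In particular they do not depend on a small number $h\le1/4$, which is fixed at the end. Put $\eta_*=h/2$, $C_0=h^{-5}$ and $\epsilon=h^3a^{1/d}$. Then $n\epsilon\ge h^{-2}$.

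Let $\Theta$ be the set of pairs $(\theta,\tau)\in S^{d-1}\times\mathbb R$ with $\theta_d>0$ such that $\{\theta\cdot x=\tau\}$ is the graph of an affine map from $[0,1]^{d-1}$ to $[1/4,3/4]$. This set has positive measure. Put
$$z(x)=\frac{\tau-\theta\cdot x}\epsilon,\qquad\langle\zeta,v\rangle=\frac1\epsilon\int_{\mathcal X}\zeta(z(x))\,v(x)\,dx .$$
On $\Theta$ we have $\langle|\zeta|,1\rangle\le2\|\zeta\|_1$ and $\langle\mathbb 1_{[0,1)},1\rangle\ge1$.

#### 5.6.1. Choice of the hyperplane

Let $\chi$ be a real Schwartz function on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$. Define
$$\zeta_0=\mathbb 1_{[0,1)}-\mathbb 1_{[-1,0)},\qquad\zeta_1=\zeta_0*h\chi(h\,\cdot),\qquad\zeta=\zeta_0-\zeta_1,\qquad w(z)=\min(1,z^{-2}).$$
Since $\zeta_0$ has mean zero, $|\zeta_1(z)|\le Ch^2(1+h|z|)^{-2}$. Hence
$$|\zeta_1|\le Cw,\qquad\|\zeta_1\|_1\le Ch .\tag{15}$$

The Fourier transform $\mathcal F\zeta$ is bounded by $C$ and vanishes on $[-h,h]$. For $\varphi\in L^2(\mathcal X)$, the Fourier slice theorem and Plancherel's identity give
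$$\iint\langle\zeta,\varphi\rangle^2\,d\tau\,d\theta=C\int|\mathcal F\zeta(\epsilon|\omega|)|^2\,|\omega|^{1-d}\,|\mathcal F\varphi(\omega)|^2\,d\omega\le C(\epsilon/h)^{d-1}\|\varphi\|_2^2 .$$
Sum this over an orthonormal basis of $H_K$ and the constant function. The squared $L^2$ norms add up to $\int K(x,x)\,dx+1\le2$. By Cauchy–Schwarz, some $(\theta,\tau)\in\Theta$ therefore satisfies
$$\langle\zeta,f+b\rangle^2\le C(\epsilon/h)^{d-1}(\|f\|_K^2+b^2)\qquad\text{for all }f\in H_K,\ b\in\mathbb R .\tag{16}$$

Fix this pair. Define $P$ by the joint density
$$\rho(x,y)=\frac1Z\Big(\frac{1+yh}2\,w(z(x))+\mathbb 1_{\{y=-1,\ z(x)<0\}}\Big),$$
where the normalizing constant $Z$ lies in $[1/4,2]$. We have $\eta=(1+h)/2$ where $z\ge0$, and $\eta\le3/8$ elsewhere. So $P\in\mathcal P_{\rm aff}$.

#### 5.6.2. Control of the solution

Define $\tilde\rho$ by the same formula, with $-1\le z(x)<0$ in the indicator. The weight $\varpi=\tilde\rho/\rho$ lies in $[0,1]$, equals one on positive labels, and has $\mathbb E\varpi^2\le C\epsilon$. Put
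$$G_n(F)=\frac1n\sum_i\varpi(X_i,Y_i)(1-Y_iF(X_i))_+,\qquad G(F)=\mathbb EG_n(F).$$

Apply symmetrization and contraction to the functions $\varpi\cdot(b'-y(f+b))_+$ with $\|f\|_K,|b|,|b'|\le1$. By homogeneity and Markov's inequality, with probability at least $0.9$,
$$|(G_n-G)(f+b)|\le C(1+\|f\|_K+|b|)\sqrt{\epsilon/n}\qquad\text{for all }f,b.\tag{17}$$
For small $h$, both labels occur with probability at least $0.9$. In that case $|\hat b|\le1+\|\hat f\|_K$, since otherwise moving $\hat b$ towards zero would lower the loss. We work on these two events.

Let $\alpha\ge a$, and write $v=\hat F_\alpha+1$ and $o=(|\hat F_\alpha|-1)_+$. For every real $F$,
$$\tfrac{1+h}2(1-F)_++\tfrac{1-h}2(1+F)_+\ge1-h+\tfrac14(|F|-1)_+,$$
and the left side equals $1+h$ at $F=-1$. Therefore
$$G(\hat F_\alpha)-G(-1)\ge\frac\epsilon Z\Big(\tfrac14\langle w,o\rangle+\langle\mathbb 1_{[-1,0)},v_+\rangle-Ch\Big).$$

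Minimality gives $G_n(\hat F_\alpha)+\alpha\|\hat f\|_K^2\le H(-1)/n=G_n(-1)$. The error terms from (17) are controlled by
$$\sqrt{\epsilon/n}\le h\epsilon,\qquad C\|\hat f\|_K\sqrt{\epsilon/n}\le\frac\alpha2\|\hat f\|_K^2+\frac{C^2\epsilon}{n\alpha},\qquad\frac1{n\alpha}\le h .$$
We conclude that
$$\langle w,o\rangle+\langle\mathbb 1_{[-1,0)},v_+\rangle\le Ch,\qquad\|\hat f\|_K^2\le Ch\epsilon/a .\tag{18}$$

#### 5.6.3. End of the proof

By (16), (18) and the choice of $\epsilon$,
$$\langle\zeta,v\rangle^2\le C(h^2a^{1/d})^{d-1}(1+h^4a^{1/d-1})\le Ch^2 .$$
Since $|v|\le2+o$, (15) and (18) give $|\langle\zeta_1,v\rangle|\le Ch$. Hence
$$\langle\mathbb 1_{[0,1)},v\rangle=\langle\zeta,v\rangle+\langle\zeta_1,v\rangle+\langle\mathbb 1_{[-1,0)},v\rangle\le Ch .$$

Finally, $v\ge\mathbb 1_{\{\hat F_\alpha\ge0\}}-o$, so $\langle\mathbb 1_{[0,1)},\mathbb 1_{\{\hat F_\alpha\ge0\}}\rangle\le Ch$. Fix $h$ so that this is at most $1/2$. Then $\hat F_\alpha<0$ on a subset of $\{0\le z<1\}$ of volume at least $\epsilon/2$. On that set $2\eta-1=h$ and the marginal density is at least $1/2$. Thus
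$$R(\hat F_\alpha,f^*)\ge h\epsilon/4=h^4a^{1/d}/4 .\qquad∎$$
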